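# How Predictive Should a Privileged Feature Be in Learning-to-Rank?

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranker that targets a rare event, such as a purchase, can be trained with post-event signals that it never sees when serving, such as a click. *Privileged features distillation* (PFD) passes these signals to the ranker through a teacher. Yang et al. (2022) observed that the signal that best predicts the label does not produce the best ranker. This raises a design question: which privileged feature is best?

In this paper, we answer the question for features generated from the same latent utility as the label. Let the label have frequency $p$ and depend $\beta$-smoothly on $d$ regular features. In the Gumbel generator of Yang et al., and for large enough samples, the best auxiliary event has frequency of order $p^{\beta/(\beta+d)}$. Its correlation with the label therefore vanishes as $p\to0$. More generally, we find the order of the smallest minimax NDCG regret over all features with $k+1$ values and at least a prescribed predictive power. Nested threshold events are optimal, and least-squares PFD attains the optimum without unlabeled data. Above an explicit level, more predictive power hurts every learning algorithm.

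## 1 Introduction

An e-commerce log records several degrees of interest in a product: a click, an add-to-cart and a purchase. When purchase is the target, the other two are *privileged features*, available for training but not for serving. The designer has some freedom in defining them. A "long click", for instance, can use any cutoff on dwell time.

The obvious choice is the feature that predicts the label best. Yang et al. [YSR+22] showed experimentally that this is a mistake. They thresholded one noisy utility twice, once for the label and once for a binary privileged feature, and the student did best at an intermediate threshold (their Figure 5). Their linear theory also has a non-monotone curve, but its deterioration comes from increasing the *number* of privileged features. With that number fixed, the leading terms of their error formula only improve with predictive power. The theory therefore neither explains the experiment nor says where the best threshold lies.

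**In this paper** we treat the privileged feature as the object to be optimized. Let $n$ be the sample size and $\gamma=\beta/(2\beta+d)$. Without a privileged feature, the minimax NDCG regret has order $(np)^{-\gamma}$. Our **main contributions**, stated here for Gumbel-type tails and large $n$, are as follows.

- We determine the minimax regret for every *funnel* of nested events. PFD with one least-squares teacher per event attains it (Theorem 1).
- One event of frequency $c$ replaces $p$ in the rate by $\min\{c,\ p/c^{d/\beta}\}$, which peaks at $c=p^{\beta/(\beta+d)}$. The lower bound holds inside the generator of [YSR+22] itself (Theorem 2).
- We optimize over all features with $k+1$ values, including noisy and non-monotone ones (Theorem 3). Write $S_k=1+(d/\beta)+\dots+(d/\beta)^k$.
  - Every such feature is matched, up to a constant factor, by a funnel of $k$ events.
  - The best feature replaces $p$ by $p^{1/S_k}$.
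  - The best feature with predictive power at least $\theta$ replaces $p$ by $\min\{p^{1/S_k},(p/\theta)^{1/S_{k-1}}\}$.

Section 2 discusses earlier work, Section 3 gives the model and the algorithm, and Section 4 states the results. Proofs are in the appendix. We report no new experiments.

## 2 Related Work

**Distilling privileged features** combines learning with privileged information [VV09] and distillation [LBSV16, XLG+20]. Harm from very predictive features is observed in [YSR+22], and in [OCN+23] for noisy labels.

**Theory for PFD** has mostly relied on unlabeled data. [PAK+24] shows that the linear-model gain of [YSR+22] disappears without such data. [XW24] proves general upper bounds whose benchmark is the accuracy obtainable when every sample is labeled. Here every sample is labeled, and PFD improves on that benchmark by a power of $p$. Gains on fully labeled data are known for linear-Gaussian time series [KWH+22], and [BSDW26] studies the value of privileged information with PAC-Bayesian tools. These works take the feature as given.

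**Common events preceding a rare one** are used by [FB23], the closest work in setting. It proves variance bounds under parametric proportional odds, and consistency under a sparse relaxation. [IMS22] studies how parametric efficiency depends on the number of ordinal categories. Optimality of threshold quantizers is classical in hypothesis testing [Tsi93], where the thresholds apply to a likelihood ratio. Our model has no monotone likelihood ratio, and we use a rank argument instead.

**Nonparametric transfer learning** has rates made of a source term and an offset term [CP24, LR24]. Our rate for one fixed threshold has this familiar form. What is new is the optimization over features, and the lower bound that covers all of them.

**Other ideas that we use** include intermediate teachers [MFL+20], the multilevel principle of estimating fine detail from abundant but biased data [Hei01, Gil08], and Assouad's method [Tsy09]. Assumption 1 is a quantitative relative of the proportional-tails condition [EHZ16]. The exponents $1/S_k$ come from a balancing recursion like the one for batched bandits [PRCS16].

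## 3 Problem Setup and Algorithms

A document has regular features $x\in[0,1]^d$ and a latent utility. We represent the utility by its upper quantile $v$, so $v$ is uniform on $[0,1]$ and small $v$ means high utility. The label is $y=\mathbb I(v\le p)$. Let $\mu$ be the law of $x$, and let $h(x,\cdot)$ be the conditional density of $v$ given $x$.

For $\beta>0$, smoothness is measured in the Hölder–Zygmund norm
$$\|g\|_\beta=\|g\|_\infty+\sup_{u\ne0}|u|^{-\beta}\,\|\Delta_u^{\lfloor\beta\rfloor+1}g\|_\infty ,$$
where $\Delta_u$ is the finite difference with step $u$, taken within the cube. Fix $\rho>0$ and $B\ge1$.

**Assumption 1.** The law $\mu$ has density at least $1/B$, and for all $v,v'\in[0,1]$,
$$\|h(\cdot,v)-h(\cdot,v')\|_\beta\le B\,|v^\rho-v'^\rho|.$$

**Example 1 (Gumbel generator).** In [YSR+22], a document has a grade $r\in\{0,\dots,4\}$ and utility $Tr+G_1-G_0$, where $T>0$ is a temperature and $G_0,G_1$ are independent standard Gumbel noise. The label and the privileged feature are two thresholds of this utility. Suppose $\mu$ has density at least $1/B_0$ and $\|P(r\mid\cdot)\|_\beta\le B_0$ for each $r$, where $B_0\ge1$. Then Assumption 1 holds with $\rho=1$ and with $B$ depending only on $B_0$ and $T$ (Appendix A.4).

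**Definition 1.** A *privileged feature* is a finite-valued variable $z$ drawn from a known conditional law given $v$, independently of $x$ given $v$. Its *predictive power* is
$$\mathrm{pow}(z)=\mathbb E\big[P(y=1\mid z)\ \big|\ y=1\big]\in[p,1].$$
The *funnel* with thresholds $p=c_0\le c_1\le\dots\le c_k\le c_{k+1}=1$ is the feature $(z_1,\dots,z_k)$ with $z_j=\mathbb I(v\le c_j)$. We write $z_0=y$.

The fraction of the variance of $y$ explained by $z$ is $(\mathrm{pow}(z)-p)/(1-p)$. For binary $z$, this is the squared correlation. A funnel takes at most $k+1$ values and has predictive power $p/c_1$.

The learner sees $n$ independent copies of $(x,z,y)$. It then ranks a query group of $L\ge2$ new independent documents using only their regular features. Its *regret* is the expected NDCG@$K$ of the best such ranking minus its own, conditional on the group containing a positive label. The *minimax regret* $\mathcal R(z)$ is the infimum over learners of the supremum of the regret over laws satisfying Assumption 1.

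Throughout, $n\ge3$, $p\le1/2$ and $np\ge\log n$. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $d,\beta,\rho,B,L$. We write
$$a=\frac\beta d,\qquad \gamma=\frac{a}{2a+1},\qquad \kappa=\frac\rho a,\qquad M_\ell=2^{\ell d}.$$

### 3.1 Stagewise privileged features distillation

For $\ell\ge0$, let $\mathcal F_\ell$ be the piecewise polynomials of degree at most $\lfloor\beta\rfloor$ on the $M_\ell$ dyadic cubes of side $2^{-\ell}$. Let $\mathcal F_{-1}$ be the constants.

Given a funnel, we first thin it. Discard the thresholds among $c_1,\dots,c_k$ that lie outside $(2p,\bar c\,]$, where $\bar c=1/(16(B+1)^2)$. Of the rest, keep one in each occupied interval $(2^ip,2^{i+1}p]$, and renumber. Put
$$D_j=(n\,c_j\,c_{j+1}^{2\rho})^{1/(2a+1)},\qquad 0\le j\le k. \tag{1}$$
Let $\ell_{j+1}$ be the largest $\ell\ge0$ with $M_\ell\le D_j$, or $-1$ if there is none.

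**Step I: Training the teachers.** Start from $\hat y_0=y$. For $j=1,\dots,k$, regress $\hat y_{j-1}$ on $\mathcal F_{\ell_j}$ and $z_j$ by ordinary least squares. Call the fitted values $\hat y_j$.

**Step II: Training the student.** Regress $\hat y_k$ on $\mathcal F_{\ell_{k+1}}$, and rank documents by the fitted function.

All regressions use the same $n$ samples.

### 3.2 Comparison with other algorithms

For $k=0$, this is training without distillation. For $k=1$, it is the linear PFD of [YSR+22], except that the teacher receives a coarser expansion of $x$ than the student.

**Remark 1.** The coarser teacher is necessary. If the teacher's linear space contained the student's, the two projections would compose to the student's projection, and distillation would change nothing. The reason for using stages is that $\mathbb E[y\mid x,z_1,\dots,z_k]=\mathbb E[y\mid x,z_1]$. An ideal single teacher would ignore every event except the rarest.

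## 4 Theoretical Insights

### 4.1 PFD is minimax optimal for every funnel

For a sequence $\mathbf c=(c_0\le\dots\le c_{k+1}=1)$ of positive numbers, define
$$\Phi(\mathbf c)=\sum_{\ell\ge0}\delta_\ell^2,\qquad \delta_\ell^2=\max_{0\le j\le k}\ \min\Big\{\frac{M_\ell}{nc_j},\ c_{j+1}^{2\rho}M_\ell^{-2a}\Big\}. \tag{2}$$

**Theorem 1.** *The funnel with thresholds $\mathbf c$ has minimax regret $\asymp\Phi(\mathbf c)^{1/2}$, and stagewise PFD attains this order. The constants do not depend on $k$ or on the thresholds.*

At resolution $\ell$, learning from event $j$ costs variance $M_\ell/(nc_j)$. Moving to the more common event $j+1$ costs squared bias $c_{j+1}^{2\rho}M_\ell^{-2a}$. The teachers arrange for the student to learn coarse structure from rare events and fine structure from common ones. With $k=0$, the rate is $(np)^{-\gamma}$.

### 4.2 A single event is most useful at an intermediate frequency

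**Theorem 2.** *Let $z=\mathbb I(v\le c)$ with $p\le c\le1$. Then*
$$\mathcal R(z)\asymp(nc)^{-\gamma}+\min\Big\{c^\rho,\ \Big(\frac{c^\kappa}{np}\Big)^{\gamma}\Big\}. \tag{3}$$
*If $n\ge p^{-1-2\rho/(1+\kappa)}$, this has the order of*
$$\big(n\min\{c,\ p/c^{\kappa}\}\big)^{-\gamma},$$
*which is smallest at $c^*=p^{1/(1+\kappa)}$. For $\rho=1$, the same statements hold when the supremum is restricted to the generators of Example 1, with constants also depending on $B_0$ and $T$.*

The regret is that of no-distillation at both $c=p$ and $c=1$, and it is smaller by a power of $p$ at $c^*$. So the generator of [YSR+22] has a non-monotone minimax curve with one binary feature, even for a learner who knows the noise law. The gain at $c^*$ grows as labels become sparser, which agrees qualitatively with their Figure 4.

**Example 2.** Take $\rho=1$, $\beta=2$, $d=6$, $p=10^{-4}$ and $n\ge10^6$, and ignore constants. An add-to-cart event of frequency $10^{-3}$ has correlation about $0.3$ with the label and replaces $p$ by $10^{-3}$. A click of frequency $c^*=0.1$ has correlation about $0.03$ and replaces $p$ by $0.1$.

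### 4.3 Funnels are optimal, and too much predictive power always hurts

A noisy or non-monotone feature might seem able to carry information about many utility levels at once. It might also seem able to be very predictive at no cost. The next theorem rules out both possibilities.

Set $S_{-1}=0$. For $m\ge0$ and $q\in(0,1]$, define
$$S_m=1+\kappa+\dots+\kappa^m,\qquad q_m=n^{-S_m/(S_m+2\rho S_{m-1})},\qquad \varepsilon_m(q)=\big(n\max\{q,q_m\}^{1/S_m}\big)^{-\gamma}.$$

**Theorem 3.** *Let $k\ge1$.*

*(i) For every privileged feature $z$ with at most $k+1$ values, there is a funnel $z'$ with at most $k$ events such that $\mathcal R(z')\lesssim\mathcal R(z)$. The funnel does not depend on $n$.*

*(ii) For every $\theta\in[p,1]$,*
$$\inf\big\{\mathcal R(z):\ z\text{ has at most }k+1\text{ values},\ \mathrm{pow}(z)\ge\theta\big\}\ \asymp\ \max\{\varepsilon_k(p),\ \varepsilon_{k-1}(p/\theta)\}.$$
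*A funnel with stagewise PFD attains this order.*

*The constants do not depend on $k$, except in the upper bound of (ii) when $\kappa=1$.*

When $p\ge q_k$, the rate in (ii) is
$$\Big(n\min\big\{p^{1/S_k},\ (p/\theta)^{1/S_{k-1}}\big\}\Big)^{-\gamma}.$$
Predictive power is free up to $\theta^*=p^{\kappa^k/S_k}$, and it has a polynomial cost beyond that level. At $\theta=1$, the best feature with $k+1$ values is only as good as the best feature with $k$ values.

**Remark 2 (Only the harm from high predictive power is universal).** Take an optimal funnel. Whenever $y=1$, redraw its value from its law given $y=0$. The new feature is independent of $y$, yet the funnel can be recovered from it and $y$. Low predictive power is thus a defect for threshold features, but not for features in general.

**Remark 3 (Richer features).** If $\beta<\rho d$, then $S_k$ grows geometrically. A feature with $O(\log\log(1/p))$ values then achieves the balanced-label rate $n^{-\gamma}$ as $p\to0$. If $\beta>\rho d$, then $S_k$ is bounded, and a polynomial cost of sparsity remains for every feature.

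## 5 Conclusion

We determined, up to constants, the best privileged feature of each size and the price of requiring it to be predictive. The optimum is a funnel, and least-squares distillation exploits it at the minimax rate.

The results concern worst-case regret with independent documents. The tuning uses $\beta$, $\rho$ and $B$, and we have not addressed adaptation to them. Features that depend on $x$ other than through the utility, such as logged position, are outside the model.

## References

- [BSDW26] V. Bokov, S. Schmitt, V. Dunjko, H. Wang. Quantifying the value of privileged information using a PAC-Bayesian approach. arXiv:2609.12891.
- [CDL13] A. Cohen, M. Davenport, D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, 2013; correction, 2019.
- [CP24] T. Cai, H. Pu. Transfer learning for nonparametric regression: non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272.
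- [Dau92] I. Daubechies. *Ten Lectures on Wavelets*. SIAM, 1992.
- [DL04] S. Dekel, D. Leviatan. Whitney estimates for convex domains with applications to multivariate piecewise polynomial approximation. *Found. Comput. Math.*, 2004.
- [EHZ16] J. Einmahl, L. de Haan, C. Zhou. Statistics of heteroscedastic extremes. *JRSS B*, 2016.
- [FB23] G. Faletto, J. Bien. Predicting rare events by shrinking towards proportional odds. ICML, 2023.
- [Gil08] M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
- [Hei01] S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.
- [IMS22] M. Iannario, A. C. Monti, P. Scalera. The number of response categories in ordered response models. *Int. J. Biostat.*, 2022.
- [KWH+22] R. Karlsson et al. Using time-series privileged information for provably efficient learning of prediction models. AISTATS, 2022.
- [LBSV16] D. Lopez-Paz, L. Bottou, B. Schölkopf, V. Vapnik. Unifying distillation and privileged information. ICLR, 2016.
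- [LR24] H. Lin, M. Reimherr. Smoothness adaptive hypothesis transfer learning. arXiv:2402.14966.
- [MFL+20] S. I. Mirzadeh et al. Improved knowledge distillation via teacher assistant. AAAI, 2020.
- [OCN+23] G. Ortiz-Jimenez et al. When does privileged information explain away label noise? ICML, 2023.
- [PAK+24] D. Provodin et al. Rethinking knowledge transfer in learning using privileged information. arXiv:2408.14319.
- [PRCS16] V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. *Ann. Statist.*, 2016.
- [Tsi93] J. Tsitsiklis. Extremal properties of likelihood-ratio quantizers. *IEEE Trans. Commun.*, 1993.
- [Tsy09] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- [VV09] V. Vapnik, A. Vashist. A new learning paradigm: learning using privileged information. *Neural Networks*, 2009.
- [XLG+20] C. Xu et al. Privileged features distillation at Taobao recommendations. KDD, 2020.
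- [XW24] E. Xia, M. Wainwright. Prediction aided by surrogate training. arXiv:2412.09364.
- [YSR+22] S. Yang, S. Sanghavi, H. Rahmanian, J. Bakus, S. V. N. Vishwanathan. Toward understanding privileged features distillation in learning-to-rank. arXiv:2209.08754.

## A Proofs

### A.1 Preliminaries

Let $f_c(x)=P(v\le c\mid x)/c=\int_0^1h(x,cs)\,ds$, and write $f=f_p$. Since $f_1\equiv1$, Assumption 1 gives
$$\|f_c-f_{c'}\|_\beta\le B|c^\rho-c'^\rho|,\qquad \|f_c\|_\beta\le B+1. \tag{4}$$

We write $\|\cdot\|_n$ and $\|\cdot\|_\mu$ for the empirical and population $L^2$ norms. We use three standard facts.

**(F1)** By Whitney's inequality [DL04], every $g$ is within $C M_\ell^{-a}\|g\|_\beta$ of $\mathcal F_\ell$ in the sup norm.

**(F2)** Suppose a linear space $\mathcal F$ satisfies $\|g\|_\infty^2\le A\|g\|_\mu^2$ for all $g\in\mathcal F$. Then $\|g\|_\mu^2\le2\|g\|_n^2$ for all $g\in\mathcal F$, except with probability $2\dim(\mathcal F)e^{-n/(CA)}$ for an absolute constant $C$ [CDL13, Theorem 1]. For $\mathcal F_\ell$, both $A$ and the dimension are $\lesssim M_\ell$.

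**(F3)** There is a nonzero, mean-zero $\Psi\in C^{\lfloor\beta\rfloor+1}(\mathbb R^d)$ supported in the unit cube whose copies $\Psi_Q(x)=\Psi(2^\ell x-m)$ on the dyadic cubes $Q=2^{-\ell}(m+[0,1]^d)$ are mutually orthogonal. A dyadically contracted tensor Daubechies wavelet has these properties [Dau92]. If $|\alpha_Q|\le M_\ell^{-a}$ for cubes of level $\ell$, then $\|\sum_Q\alpha_Q\Psi_Q\|_\beta\lesssim1$. Indeed, level $\ell$ contributes at most $C2^{-\ell\beta}\min\{1,(2^\ell|u|)^{\lfloor\beta\rfloor+1}\}$ to the finite difference with step $u$.

Let $w_s=\mathbb I(s\le K)/\log_2(1+s)$. Let $\pi^*$ sort the test documents $x_1,\dots,x_L$ by decreasing $f$.

**Lemma 1.** *The regret of a ranking $\hat\pi$ is within a factor $L^2$ of*
$$\mathbb E\sum_i\big(w_{\pi^*(i)}-w_{\hat\pi(i)}\big)f(x_i).$$
*In particular, ranking by a fixed score $g$ has regret $\lesssim\|g-f\|_\mu$.*

*Proof.* Condition on the test features, and set NDCG to zero on groups with no positive label. Transform $\hat\pi$ into $\pi^*$ by adjacent swaps, each of which moves up a document $j$ past a document $i$ with $f(x_j)\ge f(x_i)$.

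A swap at positions $s,s+1$ raises $\sum w f$ by $(w_s-w_{s+1})(f(x_j)-f(x_i))$. It raises the expected NDCG by this amount times $p\,\mathbb E[(w_1+\dots+w_{N+1})^{-1}]$, where $N$ counts the positives among the other documents. This factor lies in $[p/L,p]$, and the probability of a positive group lies in $[p,Lp]$. This proves the first claim.

If $\hat\pi$ sorts by $g$, then $\sum_i(w_{\pi^*(i)}-w_{\hat\pi(i)})g(x_i)\le0$. The sum in the lemma is then at most $\sum_i|f(x_i)-g(x_i)|$. ∎

For a sequence $\mathbf c$ and a level $\ell$, put
$$V_j=\frac{M_\ell}{nc_j}\ \ (0\le j\le k),\quad V_{k+1}=0,\qquad W_0=0,\quad W_j=c_j^{2\rho}M_\ell^{-2a}\ \ (1\le j\le k+1).$$
With $D_j$ as in (1), let $j(\ell)$ be the least $j\le k$ with $M_\ell\le D_j$, or $k+1$ if there is none. Finally, put
$$E_j=\Big(\frac{c_{j+1}^\kappa}{nc_j}\Big)^{2\gamma},\qquad \bar E_j=\min\{E_j,\ c_{j+1}^{2\rho}\}.$$

**Lemma 2.** *We have*
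$$\delta_\ell^2=\max\{V_{j(\ell)},W_{j(\ell)}\}=\min_{0\le i\le k+1}\max\{V_i,W_i\}, \tag{5}$$
$$\max_j\bar E_j\lesssim\Phi(\mathbf c)\lesssim\sum_j\bar E_j. \tag{6}$$

*Proof.* The sequence $V$ is nonincreasing and $W$ is nondecreasing. For any $i$ and $j$, either $i\le j$ or $i\ge j+1$, so $\max\{V_i,W_i\}\ge\min\{V_j,W_{j+1}\}$. Next, $V_j\le W_{j+1}$ exactly when $M_\ell\le D_j$. Hence each of $V_{j(\ell)}$ and $W_{j(\ell)}$ is either zero or one of the minima in (2). This proves (5).

For fixed $j$, the two terms in (2) are geometric in $\ell$ and cross at $M_\ell=D_j$, with common value $E_j$. The sum over $\ell$ of their minimum is $\asymp E_j$ if $D_j\ge1$, and $\asymp c_{j+1}^{2\rho}$ otherwise. Since $E_j=c_{j+1}^{2\rho}D_j^{-2a}$, the sum is $\asymp\bar E_j$ in both cases. This proves (6). ∎

### A.2 Proof of Theorem 1: upper bound

**Thinning.** In the last expression of (5), replace a discarded threshold by $c_0$ if it is at most $2p$, and by $c_{k+1}$ if it exceeds $\bar c$. Otherwise replace it by the retained threshold in its interval. This shows that thinning increases $\Phi$ by at most a constant factor. We work with the thinned funnel, in which $c_{j+2}\ge2c_j$ whenever $j+2\le k$.

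Note that $\Phi\ge\delta_0^2\ge1/n$. Also $D_k\ge1$, so $j_0:=j(0)\le k$.

**A formula for the student.** Identify functions with their vectors of values on the sample. Let $P_\ell$ be the empirical projection onto $\mathcal F_\ell$, and let $Q_\ell=P_\ell-P_{\ell-1}$. Write
$$Z_j=z_j/c_j=f_{c_j}+\xi_j,$$
and let $\bar Z_j$ be its sample mean. Given the regular features, the entries of $\xi_j$ are independent and centered, with variance at most $(B+1)/c_j$. Together with (F1), this gives, for $\ell\ge0$,
$$\mathbb E\|P_\ell\xi_j\|_n^2\lesssim\frac{M_\ell}{nc_j},\qquad \|Q_\ell g\|_n\lesssim M_\ell^{-a}\|g\|_\beta. \tag{7}$$

Except with probability $e^{-np}\le1/n$, some label is positive. Assume this. Teachers $1,\dots,j_0$ use only a constant and their own indicator. The events are nested, so $\hat y_{j_0}$ is a positive multiple of $Z_{j_0}$. Later steps are linear in the pseudo-labels, and rankings are scale invariant. We may therefore take $\hat y_{j_0}=Z_{j_0}$.

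For $j>j_0$, put $R_j=I-P_{\ell_j}$ and
$$s_j=\frac{\langle Z_{j-1},R_jZ_j\rangle_n}{\langle Z_j,R_jZ_j\rangle_n},\qquad \omega_j=\prod_{i=j_0+1}^js_i,\qquad\omega_{j_0}=1.$$
The denominators are positive on the event considered below. The spaces $\mathcal F_{\ell_j}$ increase with $j$, so induction gives
$$\hat y_j=P_{\ell_j}\hat y_{j-1}+\omega_jR_jZ_j .$$
Thus teacher $j$ preserves the components of level at most $\ell_j$ and replaces the others. Consequently,
$$Q_\ell\hat y_k=\omega_{j(\ell)}\,Q_\ell Z_{j(\ell)},\qquad 0\le\ell\le\ell_{k+1}. \tag{8}$$

**The coefficients $\omega_j$.** Define
$$\chi_j=\|P_{\ell_j}\xi_{j-1}\|_n+\|P_{\ell_j}\xi_j\|_n,\qquad X=\sum_{j=j_0}^k|\bar Z_j-1|+\sum_{j=j_0+1}^k\sqrt{c_j}\,\chi_j.$$
For $j>j_0$ we have $\ell_j\ge0$ and $M_{\ell_j}\le D_{j-1}$, so $\mathbb E\chi_j^2\lesssim M_{\ell_j}/(nc_{j-1})\le\Phi$. Also $\mathbb E(\bar Z_j-1)^2\le1/(nc_j)$, and $1/(nc_{j_0})\le\delta_0^2$. Minkowski's inequality and the geometric spacing of the thresholds give $\mathbb EX^2\lesssim\Phi$.

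Since $z_{j-1}z_j=z_{j-1}$,
$$s_j-1=\frac{\bar Z_{j-1}-\bar Z_j-c_j\langle P_{\ell_j}(Z_{j-1}-Z_j),P_{\ell_j}Z_j\rangle_n}{\bar Z_j-c_j\|P_{\ell_j}Z_j\|_n^2}.$$
Suppose $X\le1/4$. Then $\sqrt{c_j}\|P_{\ell_j}Z_j\|_n\le\sqrt{\bar c}\,(B+1)+X\le1/2$, so the denominator is at least $1/2$. By (4),
$$|s_j-1|\le2|\bar Z_{j-1}-1|+2|\bar Z_j-1|+\sqrt{c_j}\,(Bc_j^\rho+\chi_j).$$
The sum of these bounds up to index $j$ is at most $4X+Cc_j^\rho$. Hence
$$|\omega_j|\lesssim1,\qquad|\omega_j-1|\lesssim X+c_j^\rho\,\mathbb I(j>0). \tag{9}$$

**The error.** Let $\mathcal E$ be the event that some label is positive, that $X\le1/4$, and that the conclusion of (F2) holds for $\mathcal F_{\ell_{k+1}}$. Since $M_{\ell_{k+1}}\le n^{1/(2a+1)}$, we have $P(\mathcal E^c)\lesssim1/n+\Phi\lesssim\Phi$.

By (8), with $j=j(\ell)$,
$$Q_\ell(\hat y_k-f)=\omega_jQ_\ell\xi_j+\omega_jQ_\ell(f_{c_j}-f)+(\omega_j-1)Q_\ell f.$$
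By (4), (5), (7) and (9), the expectation of its squared norm times $\mathbb I_{\mathcal E}$ is $\lesssim\delta_\ell^2+M_\ell^{-2a}\Phi$. The part of $f$ above level $\ell_{k+1}$ has squared norm $\lesssim M_{\ell_{k+1}+1}^{-2a}=\delta_{\ell_{k+1}+1}^2$.

Let $\hat f$ be the student, shifted to have the same sample mean as $f$. The shift does not affect rankings. Summing the orthogonal components gives $\mathbb E[\mathbb I_{\mathcal E}\|\hat f-f\|_n^2]\lesssim\Phi$.

Apply (F2) to the difference between $\hat f$ and the approximation of $f$ from (F1). This gives the same bound in $\|\cdot\|_\mu$. By Lemma 1, the regret is $\lesssim\sqrt\Phi+\min\{1,\Phi\}\lesssim\sqrt\Phi$. ∎

### A.3 Proof of Theorem 1: lower bound

We begin with a bound that holds for any privileged feature. For each outcome $o=(y,z)$ of positive probability, let $\zeta_o(v)=P(o\mid v)$ and $\bar\zeta_o=\int_0^1\zeta_o$. For a function $\varphi$ on $[0,1]$, define
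$$\mathcal A\varphi=\Big(\bar\zeta_o^{-1/2}\int_0^1\zeta_o\varphi\Big)_o,\qquad I(\varphi)=|\mathcal A\varphi|^2,\qquad[\varphi]=\sup_{v\ne v'}\frac{|\varphi(v)-\varphi(v')|}{|v^\rho-v'^\rho|}.$$
Jensen's inequality gives $I(\varphi)\le\int\varphi^2$. If $\int\varphi=0$, then $\|\varphi\|_\infty\le[\varphi]$.

**Lemma 3.** *Let $\mathbf c=(c_0\le\dots\le c_{m+1}=1)$ be a positive sequence. Suppose that $\varphi_0,\dots,\varphi_m$ satisfy*
$$\int_0^1\varphi_j=0,\qquad\frac1p\int_0^p\varphi_j=1,\qquad[\varphi_j]\lesssim c_{j+1}^{-\rho},\qquad I(\varphi_j)\lesssim c_j. \tag{10}$$
*Then $\mathcal R(z)\gtrsim\Phi(\mathbf c)^{1/2}$.*

*Proof.* Keep finitely many levels whose terms $\delta_\ell^2$ sum to at least $\Phi/2$. Let $j_\ell$ attain the maximum in (2). Take $\mu$ uniform, draw independent uniform signs $\sigma_Q$, and set
$$h_\sigma(x,v)=1+\lambda\sum_\ell\ \sum_{Q\text{ of level }\ell}\sigma_Q\,\delta_\ell\,\Psi_Q(x)\,\varphi_{j_\ell}(v). \tag{11}$$
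Both marginals are uniform, and $\delta_\ell[\varphi_{j_\ell}]\lesssim M_\ell^{-a}$. By (F3), for a small constant $\lambda$ we have $h_\sigma\ge1/2$, and Assumption 1 holds. The target is $f=1+g$, where $g=\lambda\sum\sigma_Q\delta_\ell\Psi_Q$.

*The best ranking.* Average over $\sigma$ and $x$. Then $\mathbb Eg^2\asymp\lambda^2\Phi$. The supports within a level are disjoint, so $\mathbb Eg^4\lesssim\lambda^4\Phi^2$. Hölder's inequality gives $\mathbb E|g|\gtrsim\lambda\sqrt\Phi$.

Compare $\pi^*$ with the ranking that puts documents 1 and 2 on top, in the correct order, and leaves the others in place. Since $\int g=0$,
$$\mathbb E\sum_iw_{\pi^*(i)}g(x_i)\ge\frac{w_1-w_2}2\,\mathbb E|g(x_1)-g(x_2)|\ge\frac{w_1-w_2}2\,\mathbb E|g|\gtrsim\lambda\sqrt\Phi.$$

*The learner.* The density of one observation $(x,o)$ is at least $\bar\zeta_o/2$. Flipping one sign of level $\ell$ therefore changes its law by a $\chi^2$-divergence of at most
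$$8\lambda^2\delta_\ell^2\,\|\Psi\|_2^2\,M_\ell^{-1}I(\varphi_{j_\ell})\lesssim\lambda^2/n.$$
By Pinsker's inequality, the two laws of the full sample are $O(\lambda)$ apart in total variation. The same holds after averaging over the other signs. Hence the posterior mean $\bar\sigma_Q$ satisfies $\mathbb E\bar\sigma_Q^2\le\mathbb E|\bar\sigma_Q|\lesssim\lambda$.

By orthogonality, the posterior mean $\bar g$ satisfies $\mathbb E\|\bar g\|_\mu^2\lesssim\lambda^3\Phi$. The test features are independent of the signs and the sample, so
$$\mathbb E\sum_iw_{\hat\pi(i)}g(x_i)=\mathbb E\sum_iw_{\hat\pi(i)}\bar g(x_i)\lesssim\lambda^{3/2}\sqrt\Phi.$$
Choose $\lambda$ small, subtract, and apply Lemma 1. ∎

Fix a Lipschitz function $b$ on $[0,\infty)$ that equals $1$ on $[0,1/2]$, vanishes on $[1,\infty)$, and has integral zero. For $t\in[2p,1]$, put $b_t(v)=b(v/t)$. Then $b_t$ has mean zero and equals $1$ on $[0,p]$. For a constant $C_0\ge1$,
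$$\|b_t\|_\infty\le C_0,\qquad[b_t]\le C_0t^{-\rho},\qquad I(b_t)\le C_0^2t. \tag{12}$$

For a funnel, take $\varphi_j=b_t$ with $t=\max\{c_{j+1},2p\}$. Only the last condition of (10) needs checking. If $c_{j+1}<2p$, it follows from (12).

Otherwise, use the fact that the outcomes are the intervals cut out by $\mathbf c$. Those inside $[0,c_j]$ contribute at most $C_0^2c_j$ to $I(\varphi_j)$, and those beyond $c_{j+1}$ contribute zero. The integral of $\varphi_j$ over $(c_j,c_{j+1}]$ equals $-\int_0^{c_j}\varphi_j$. Its absolute value is thus at most both $C_0c_j$ and $C_0(c_{j+1}-c_j)$, so this interval also contributes at most $C_0^2c_j$. Lemma 3 completes the proof. ∎

### A.4 Proof of Theorem 2

Theorem 1 and (6) with $k=1$ give (3). For $c\le c^*$, the first term of (3) dominates. For $c\ge c^*$, the condition on $n$ gives $D_0\ge1$. The minimum in (3) then equals $(c^\kappa/(np))^\gamma$, and this term dominates. It remains to treat the Gumbel generator.

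**The generator satisfies Assumption 1.** Let $U$ be the utility. Since $G_1-G_0$ is logistic, the variable $1/(1+e^U)$ has, given $r$, the distribution function
$$F_r(s)=\frac{e^{Tr}s}{1+(e^{Tr}-1)s},\qquad s\in[0,1].$$
Let $\bar F=\sum_rP(r)F_r$, so that $v=\bar F(1/(1+e^U))$. Write $s_v=\bar F^{-1}(v)$.

Each $F_r'$ is Lipschitz and lies in $[e^{-4T},e^{4T}]$. Hence $v\mapsto s_v$ is bi-Lipschitz, and $H_r(v)=F_r'(s_v)/\bar F'(s_v)$ is Lipschitz, with constants depending only on $T$. Since $h(x,v)=\sum_rP(r\mid x)H_r(v)$, Assumption 1 holds with $\rho=1$. This gives the upper bound.

**The lower bound holds within the generator.** Take $P(r)=1/5$. Suppose we find functions $\varphi_j=\sum_r\alpha_{jr}H_r$, for $j=0,1$, that satisfy (10) and have
$$\sum_r\alpha_{jr}=0,\qquad|\alpha_{jr}|\lesssim1/c_{j+1}.$$
Then (11) is the generator with grade probabilities
$$P(r\mid x)=\tfrac15+\lambda\sum\sigma_Q\,\delta_\ell\,\alpha_{j_\ell r}\,\Psi_Q(x).$$
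These are admissible for small $\lambda$ by (F3), so the proof of Lemma 3 applies.

To find the $\varphi_j$, let $\Lambda(s)=\prod_{r=1}^2(1+(e^{Tr}-1)s)$. The functions $F_0,F_1,F_2$ are linearly independent, since $F_0(s)=s$ and the other two have distinct poles. They therefore span all functions $sR(s)/\Lambda(s)$ with $R$ a polynomial of degree at most $2$. In particular, their span contains
$$\Gamma_1(s)=\frac{s(1-s)}{\Lambda(s)},\qquad\Gamma_0(s)=\frac{s(1-s)(1-s/s_c)}{\Lambda(s)}.$$
The coefficients are $O(1)$ for $\Gamma_1$ and $O(1/c)$ for $\Gamma_0$. They sum to $\Gamma_j(1)=0$. Let $\tilde\varphi_j$ be the same combinations of the $H_r$, so that $\int_0^v\tilde\varphi_j=\Gamma_j(s_v)$. Omitting empty intervals,
$$I(\tilde\varphi_j)=\frac{\Gamma_j(s_p)^2}p+\frac{(\Gamma_j(s_c)-\Gamma_j(s_p))^2}{c-p}+\frac{\Gamma_j(s_c)^2}{1-c}.$$

The function $\Gamma_1$ is Lipschitz, and $\Gamma_1(s_v)\asymp v(1-v)$. So $\Gamma_1(s_p)\asymp p$ and $I(\tilde\varphi_1)\lesssim c$. If $c\ge2p$, then $\Gamma_0(s_p)\asymp p$ and $\Gamma_0(s_c)=0$, so $I(\tilde\varphi_0)\lesssim p$.

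Set $\varphi_j=p\,\tilde\varphi_j/\Gamma_j(s_p)$, except that we take $\varphi_0=\varphi_1$ when $c<2p$. These functions have all the required properties. ∎

### A.5 Proof of Theorem 3

The main step shows that a feature is informative at no more utility scales than it has values. A value of small probability does not count at scales much larger than that probability.

**Lemma 4.** *Let $q\in[p,1]$ and $m\ge0$. Suppose there are at most $m+1$ outcomes with $y=0$, not counting at most one exceptional outcome $o^*$ of probability at most $q$. Then there is a sequence $\mathbf c$ from $c_0=q$ to $1$, with at most $m$ intermediate points, and there are functions satisfying (10) for it. The sequence does not depend on $n$, and the constants do not depend on $m$.*

*Proof.* For $t\in[2p,1]$, define
$$\mathcal K_t=\Big\{\varphi:\ \int_0^1\varphi=0,\ \ \varphi=1\text{ on }[0,p],\ \ [\varphi]\le17C_0t^{-\rho}\Big\},\qquad J(t)=\min_{\varphi\in\mathcal K_t}I(\varphi).$$
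The set $\mathcal K_t$ is convex, compact in the sup norm, and contains $b_t$. Fix $\eta>0$ with $\eta^\rho\le1/2$ and $\sqrt\eta\le1/100$. Define
$$t_1=1,\qquad t_{i+1}=\eta\,J(t_i)/C_0^2,$$
and stop at the first index $N$ with $t_{N+1}<2q$. By (12), $t_{i+1}\le\eta t_i$, so $N$ is finite.

Take $\mathbf c=(q,t_N,\dots,t_1)$, and let $\varphi_j$ minimize $I$ on $\mathcal K_{c_{j+1}}$. Then $I(\varphi_j)\le2C_0^2c_j/\eta$, so (10) holds. It remains to prove that $N\le m+1$.

Suppose instead that $t_{m+2}\ge2q$. We will construct $m+1$ independent vectors in a space of dimension at most $m$.

*Dual vectors.* For $i\le m+1$, let $\tilde u_i$ be the point of least norm in the convex set $\mathcal A\mathcal K_{t_i}$. Then $\langle\tilde u_i,\mathcal A\varphi\rangle\ge|\tilde u_i|^2=J(t_i)>0$ for all $\varphi\in\mathcal K_{t_i}$. The rescaled vector $u_i=\tilde u_i/\langle\tilde u_i,\mathcal Ab_{t_i}\rangle$ satisfies
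$$\langle u_i,\mathcal Ab_{t_i}\rangle=1,\qquad\langle u_i,\mathcal A\varphi\rangle\ge0\ \text{ on }\mathcal K_{t_i},\qquad|u_i|\le C_0^{-1}\sqrt{\eta/t_{i+1}}. \tag{13}$$

*A nearly diagonal matrix.* For $i,s\le m+1$, put
$$e_s=b_{t_s}-b_{t_{s+1}},\qquad G_{is}=\langle u_i,\mathcal Ae_s\rangle.$$
Each $e_s$ has mean zero and vanishes on $[0,p]$.

For $i<s\le m+2$, (12) and (13) give $|\langle u_i,\mathcal Ab_{t_s}\rangle|\le\eta^{(s-i)/2}$. Therefore
$$|G_{ii}-1|+\sum_{s>i}|G_{is}|\le3\sqrt\eta.$$

For $s<i$, we have $[e_s]\le2C_0t_{s+1}^{-\rho}\le2C_0\,2^{-(i-s-1)}t_i^{-\rho}$. Both functions $b_{t_i}\pm8\cdot2^{i-s-1}e_s$ thus belong to $\mathcal K_{t_i}$. By (13), $|G_{is}|\le2^{-(i-s-1)}/8$, and so
$$\sum_{s<i}|G_{is}|\le1/4.$$

*Counting dimensions.* Call an outcome ordinary if it has $y=0$ and is not $o^*$. The ordinary outcomes have total probability at least $1-2q\ge1/2$, because $2q\le t_2\le\eta$. Let $\mathcal U$ be the space of vectors that are supported on the ordinary outcomes and are orthogonal to $(\bar\zeta_o^{1/2})_o$. Then $\dim\mathcal U\le m$.

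The vector $\mathcal Ae_s$ is orthogonal to $(\bar\zeta_o^{1/2})_o$ and vanishes on outcomes with $y=1$. If there is no exceptional outcome, it lies in $\mathcal U$. Otherwise, delete its $o^*$ coordinate and then restore orthogonality on the ordinary coordinates. This shows that
$$\operatorname{dist}(\mathcal Ae_s,\mathcal U)\le(1+\sqrt{2q})\,|(\mathcal Ae_s)_{o^*}|\le2|(\mathcal Ae_s)_{o^*}|.$$

The support of $e_s$ lies in $[t_{s+1}/2,t_s]$, and each point belongs to at most two of these intervals. Hence $\sum_s|e_s|\le4C_0$ pointwise, and
$$\sum_s\operatorname{dist}(\mathcal Ae_s,\mathcal U)\le8C_0\sqrt q.$$

Now replace each $\mathcal Ae_s$ by its projection onto $\mathcal U$. By (13) and $t_{i+1}\ge2q$, this changes each row of $G$ by at most $8\sqrt\eta$ in $\ell_1$ norm. Each row of the new matrix differs from that of the identity by at most $1/4+11\sqrt\eta<1$. The new matrix is therefore invertible and has rank $m+1$. But its rank is at most $\dim\mathcal U\le m$, a contradiction. ∎

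**Lemma 5.** *Let $q\in(0,1]$ and $m\ge0$. Every nondecreasing sequence from $c_0=q$ to $1$ with at most $m$ intermediate points has $\Phi\gtrsim\varepsilon_m(q)^2$. Some such sequence has $\sum_j\bar E_j\lesssim\varepsilon_m(q)^2$. Only the second constant can depend on $m$, and only when $\kappa=1$.*

*Proof.* For positive numbers $c_i,\dots,c_m$ and $c_{m+1}=1$, telescoping gives
$$\prod_{j=i}^mE_j^{\,\kappa^{j-i}/S_{m-i}}=\big(n\,c_i^{1/S_{m-i}}\big)^{-2\gamma}. \tag{14}$$
From $S_m=1+\kappa S_{m-1}$ and $1/\gamma=2+\kappa/\rho$, we also get
$$\varepsilon_m(q_m)^2=\frac1{nq_m}=n^{-2\rho S_{m-1}/(S_m+2\rho S_{m-1})}. \tag{15}$$

*Lower bound.* Repeating a point does not change $\Phi$, so assume there are exactly $m$ intermediate points. Let $\epsilon^2=\max_j\bar E_j$. By (6), it suffices to show that $\epsilon\ge\varepsilon_m(q)$. We may assume $\epsilon<1$.

Let $i$ be the largest index in $\{1,\dots,m\}$ with $c_i^\rho\le\epsilon$, or $i=0$ if there is none. Then $E_j\le\epsilon^2$ for all $j\ge i$, so (14) gives $\epsilon\ge(nc_i^{1/S_{m-i}})^{-\gamma}$. If $i=0$, we are done.

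If $i\ge1$, then $c_i^{1/S_{m-i}}\le\epsilon^{1/(\rho S_{m-1})}$. Therefore $\epsilon^{1/\gamma+1/(\rho S_{m-1})}\ge1/n$. By (15), this says that $\epsilon\ge\varepsilon_m(q_m)$, which is at least $\varepsilon_m(q)$.

*Upper bound for $q\ge q_m$.* Write $\varepsilon=\varepsilon_m(q)$. If $q=1$, the sequence $(1,1)$ works. Otherwise put
$$\lambda_j=\kappa^j/S_m,\qquad H=-\sum_{j=0}^m\lambda_j\log\lambda_j.$$
If $\kappa\ne1$, the weights are geometric and $H$ is bounded uniformly in $m$. If $\kappa=1$, then $H=\log(m+1)$.

Starting from $c_{m+1}=1$, define $c_m,\dots,c_0$ by the equations $E_j=\lambda_je^H\varepsilon^2$. By (14), $c_0=q$. To make the sequence monotone, replace $c_j$ by $\min\{1,\max_{i\le j}c_i\}$ and delete repetitions. At each remaining step, the left endpoint has not decreased and the right endpoint has not increased. Thus $\sum_jE_j\le e^H\varepsilon^2$.

*Upper bound for $q<q_m$.* Take the sequence built for $q_m$, and lower $c_0$ to $q$. Only $\bar E_0$ changes, and its new value is at most $c_1^{2\rho}$. By (15), the old $E_0$ equals $c_1^{2\rho(1-2\gamma)}\varepsilon^{4\gamma}$, and it is at most $e^H\varepsilon^2$. Hence $c_1^{2\rho}\le e^{H/(1-2\gamma)}\varepsilon^2$. ∎

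**Proof of (i).** Apply Lemma 4 with $q=p$, $m=k$ and no exceptional outcome. Let $z'$ be the funnel with the resulting thresholds $\mathbf c$. Lemma 3 and Theorem 1 give $\mathcal R(z)\gtrsim\Phi(\mathbf c)^{1/2}\gtrsim\mathcal R(z')$.

**Proof of (ii), lower bound.** The argument for (i) and Lemma 5 give $\mathcal R(z)\gtrsim\varepsilon_k(p)$.

If $\mathrm{pow}(z)\ge\theta$, some value $z^*$ has $P(y=1\mid z=z^*)\ge\theta$. This forces $P(z=z^*)\le p/\theta$. Apply Lemma 4 with $q=p/\theta$, $m=k-1$ and $o^*=(0,z^*)$. If this outcome has probability zero, no exception is needed. Lemmas 3 and 5 then give $\mathcal R(z)\gtrsim\varepsilon_{k-1}(p/\theta)$.

**Proof of (ii), upper bound.** Let $\mathbf c$ be the sequence from Lemma 5 for $(m,q)=(k,p)$. If $c_1\le p/\theta$, its funnel has predictive power at least $\theta$. By (6) and Theorem 1, stagewise PFD has regret $\lesssim\varepsilon_k(p)$.

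Otherwise, take the sequence from Lemma 5 for $(k-1,p/\theta)$ and prepend $p$. The resulting funnel has at most $k$ events and predictive power $\theta$. Since $\bar E_0$ increases with $c_1$, its first term is at most that of $\mathbf c$, which is $\lesssim\varepsilon_k(p)^2$. Its other terms sum to $\lesssim\varepsilon_{k-1}(p/\theta)^2$. Applying (6) and Theorem 1 completes the proof. ∎
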